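\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bv}[1]{{\boldsymbol{#1}}}
\newcommand{\vA}{\bv{A}}\newcommand{\vB}{\bv{B}}\newcommand{\vC}{\bv{C}}
\newcommand{\vF}{\bv{F}}\newcommand{\vH}{\bv{H}}\newcommand{\vI}{\bv{I}}
\newcommand{\vK}{\bv{K}}\newcommand{\vL}{\bv{L}}\newcommand{\vQ}{\bv{Q}}
\newcommand{\vR}{\bv{R}}\newcommand{\vS}{\bv{\Sigma}}\newcommand{\vPi}{\bv{\Pi}}
\newcommand{\ve}{\bv{e}}\newcommand{\vh}{\bv{h}}\newcommand{\vo}{\bv{o}}
\newcommand{\vu}{\bv{u}}\newcommand{\vv}{\bv{v}}\newcommand{\vw}{\bv{w}}
\newcommand{\vx}{\bv{x}}\newcommand{\vy}{\bv{y}}\newcommand{\vz}{\bv{z}}
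\newcommand{\vphi}{\bv{\phi}}\newcommand{\one}{\bv{1}}
\newcommand{\xh}{\hat{\vx}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\Ical}{\mathcal{I}}\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bcal}{\mathcal{B}}\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LQG}{\mathrm{LQG}}

\title{Resonant Instability of the Separation Principle\\ under Arbitrarily Weak Bilinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear quadratic Gaussian (LQG) controller, run with the exact Kalman filter, when the observations contain a term of strength $\eps$ that is bilinear in the input and the state.
We construct one fixed, strongly unstable system with six states on which, for every $\eps\in(0,1]$, this controller makes the state diverge exponentially with probability one. The rate is bounded below independently of $\eps$.
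Yet the observation matrix has determinant one for every input, and the optimal average cost is bounded uniformly in $\eps$.
The cause is a resonance: a closed-loop pole of the regulator equals the ratio of two open-loop poles of modulus at least one.
We then prove that a resonance is necessary. For every stabilizable and detectable LQG problem with positive definite noise and cost matrices and no resonance, the controller remains mean-square stable for small $\eps$, and its average cost tends to the classical value.
Finally, when our example is detuned by $\eta$, its stability margin is of order exactly $|\eta|$.
\end{abstract}

\section{Introduction}
Actuators often disturb sensors. A motor current can couple into a measurement circuit, and a commanded motion can change what a camera sees. A simple model of such effects keeps the dynamics linear and lets the observation matrix depend affinely on the input. Sattar, Choi, Jedra, Fazel and Dean~\cite{SCJFD} studied quadratic control from these \emph{bilinear observations}. The Kalman filter still gives the exact posterior, but they showed that the \emph{Separation Principle} fails: applying the optimal state feedback gain to the filter's estimate is in general sub-optimal.

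In practice the coupling is often weak, and the linear part of the sensor is adequate by itself. Is it then safe to keep the LQG controller? Over any fixed horizon its cost is continuous in the coupling strength, which suggests that it is. We show that over an infinite horizon it need not be. An arbitrarily weak bilinear term, known exactly to the filter, can turn the optimal controller into one that diverges almost surely. We also identify a spectral condition without which this cannot happen.

The failure of separation in~\cite{SCJFD} is an instance of the dual effect~\cite{BT}. The examples of poor performance there come from inputs at which the observation matrix vanishes or nearly vanishes. The same paper proposes an orthogonality condition intended to keep the filter covariance bounded for all inputs. Later work develops belief-space model predictive control~\cite{Cao}, and the tutorial~\cite{Tut} surveys the area. The closest quantitative result is due to Maynard-Zhang et al.~\cite{MZ}. For certain stable scalar systems with no linear observation term, they prove a gap of order $T$ between the LQG controller and the optimum over a horizon $T$. In our example the gap is exponential in $T$, no input makes the observation matrix singular, and the bilinear term is as small as we please.

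Doyle~\cite{Doyle} showed that the gain margins of LQG designs can be arbitrarily small. There each fixed design has a positive margin, and the perturbation is unknown to the controller. Here one fixed design has margin zero against a known perturbation. Control-dependent noise in LQG problems is studied in~\cite{MZL}. Nonlinear dynamics~\cite{MPD} and multiplicative observation noise~\cite{DPRZ} can make stabilization by output feedback impossible, whereas our system is easy to stabilize. Its instability proceeds by bursts, which resemble those caused by poor excitation in adaptive control~\cite{And}.

\emph{Contributions:} (i) We construct a system on which the LQG controller diverges almost surely for every coupling strength $\eps\in(0,1]$, although the optimal cost stays bounded. (ii) The system satisfies the orthogonality condition of~\cite[Proposition~1]{SCJFD}, so that condition does not bound the covariance, even under the LQG controller. (iii) Under standard LQG assumptions, we prove in every dimension that a problem without resonance has a positive margin. (iv) For a detuned version of the example, we determine the margin up to a constant factor.

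\section{Preliminaries and Problem Setting}
\emph{Notations:} Matrices and vectors are bold, and scalars are not. The $i$-th entry of $\vv$ is $(\vv)_i$ or $v_i$, and $\ve_i$ is the $i$-th basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\vv\|_{\vK}^2=\vv^\T\vK\vv$. Logarithms are natural.

\subsection{Control from Weakly Bilinear Observations}
For $\eps\in[0,1]$, consider the system
\begin{equation}\label{eq:sys}
\vx_{t+1}=\vA\vx_t+\vB\vu_t+\vw_t,\qquad
\vy_t=\vC(\eps\vu_t)\vx_t+\vz_t,\qquad
\vC(\vv):=\vC_0+\sum_{k=1}^p v_k\vC_k,
\end{equation}
with $\vx_t\in\R^n$, $\vu_t\in\R^p$ and $\vy_t\in\R^m$. All matrices and $\eps$ are known. A policy is admissible if $\vu_t$ is a function of $\Ical_t=\{\vu_0,\vy_0,\dots,\vu_{t-1},\vy_{t-1}\}$. We write $\E_t$ and $\Prob_t$ for conditioning on $\Ical_t$. The cost of a policy is
\[
J_\eps=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[\vx_t^\T\vQ\vx_t+\vu_t^\T\vR\vu_t\big],
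\]
and $J_\eps^\star$ is its infimum over admissible policies.

\begin{assumption}\label{as}
(i) The vectors $\vx_0\sim\Ncal(\xh_0,\vS_0)$, $\vw_t\sim\Ncal(0,\vS_w)$ and $\vz_t\sim\Ncal(0,\vS_z)$ are mutually independent. (ii) $\vS_0,\vS_w,\vS_z,\vQ,\vR\succ0$. (iii) $(\vA,\vB)$ is stabilizable and $(\vA,\vC_0)$ is detectable.
\end{assumption}

\subsection{State Estimation and the LQG Controller}
Under any admissible policy, $\vx_t\mid\Ical_t\sim\Ncal(\xh_t,\vS_t)$, where $\xh_t$ and $\vS_t$ are computed by the Kalman filter~\cite[Lemma~1]{SCJFD}. They satisfy
\begin{equation}\label{eq:kf}
\begin{aligned}
\vS_{t+1}&=\vA\big(\vS_t^{-1}+\vC(\eps\vu_t)^\T\vS_z^{-1}\vC(\eps\vu_t)\big)^{-1}\vA^\T+\vS_w,\\
\xh_{t+1}\mid\Ical_t&\sim\Ncal\big(\vA\xh_t+\vB\vu_t,\ \vA\vS_t\vA^\T+\vS_w-\vS_{t+1}\big).
\end{aligned}
\end{equation}
In particular, $\vS_t$ is at most the \emph{open-loop covariance} obtained by ignoring the observations.

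Along each trajectory, $\vS_t$ is also the optimal prediction error covariance in the \emph{frozen} model, where the realized inputs are treated as constants. It is therefore at most the error covariance of any linear predictor in that model. Marginalizing the Gaussian posterior of $(\vx_t,\dots,\vx_{t+N})$ in that model gives the standard formula
\begin{equation}\label{eq:var}
\|\vh\|_{\vS_{t+N}^{-1}}^2=\min_{\vv_0,\dots,\vv_N:\ \vv_N=\vh}\ \|\vv_0\|^2_{\vS_t^{-1}}+\sum_{j=0}^{N-1}\Big(\|\vv_{j+1}-\vA\vv_j\|^2_{\vS_w^{-1}}+\|\vC(\eps\vu_{t+j})\vv_j\|^2_{\vS_z^{-1}}\Big).
\end{equation}

The \emph{LQG controller} is $\vu_t=\vL\xh_t$. The gain comes from the stabilizing solution $\vK\succ0$ of the Riccati equation, which we write as
\begin{equation}\label{eq:ric}
\vF=\vA+\vB\vL,\qquad \vR\vL+\vB^\T\vK\vF=0,\qquad \vK=\vQ+\vL^\T\vR\vL+\vF^\T\vK\vF.
\end{equation}
This is the controller of~\cite{SCJFD} with terminal cost $\vQ_T=\vK$. We denote its cost by $J^{\LQG}_\eps$. The classical separation principle gives $J_0^{\LQG}=J_0^\star<\infty$.

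We will repeatedly use the following elementary bound.
\begin{lemma}[Small balls]\label{lem:ball}
If $Z$ is a real Gaussian variable with any mean, then $\Prob(Z^2<\theta^2\E Z^2)\le3\theta$ for all $\theta>0$.
\end{lemma}
\begin{proof}
We may assume that $\E Z^2=1$, that $\theta<1/3$, and that the standard deviation $\sigma$ is positive. If $\sigma\ge1/2$, the density is at most $1$. Otherwise $|\E Z|>5/6$, and the density on $[-\theta,\theta]$ is at most $(\sigma\sqrt{2\pi})^{-1}e^{-1/(8\sigma^2)}\le1$.
\end{proof}

\section{Main Results}
We first give the counter example, and then show that the spectral coincidence behind it is necessary. Both results concern the following quantity.

\begin{definition}[Bilinear margin]
The margin $\eps^\star$ is the supremum of all $\bar\eps\in[0,1]$ such that $J_\eps^{\LQG}<\infty$ for every $\eps\in[0,\bar\eps]$.
\end{definition}

\subsection{Instability of the Separation Principle}
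Let $b=e^{40}$, let $a\ge2b^2$ be a numerical constant fixed in Lemma~\ref{lem:burst}, and let $|\eta|\le1/2$. Take $n=m=6$, $p=3$, $\vS_0=\vS_w=\vS_z=\vI_6$, and
\begin{equation}\label{eq:ex}
\begin{gathered}
\vA=\diag(a_1,a_2,a_3,0,0,0),\qquad (a_1,a_2,a_3)=\Big(a,\ \frac{2a}{1+\eta},\ b\Big),\\
\vB=\begin{bmatrix}\vI_3\\ \vI_3\end{bmatrix},\qquad
\vC(\vv)=\begin{bmatrix}\vI_3+v_3\ve_1\ve_2^\T& v_1\vI_3\\ 0&\vI_3\end{bmatrix}.
\end{gathered}
\end{equation}
The pair $(\vA,\vB)$ is controllable, $\vC_0=\vI_6$, and $\det\vC(\vv)=1$ for all $\vv$. We use the matrices $\vQ,\vR\succ0$ given explicitly in Section~\ref{sec:cost}. They do not depend on $\eps$, and the resulting LQG controller is
\begin{equation}\label{eq:gain}
(\vu_t)_i=-k_i(\xh_t)_i,\qquad k_i:=a_i-\tfrac12,\qquad i=1,2,3.
\end{equation}

\begin{theorem}[Zero margin]\label{thm:main}
Consider the system~\eqref{eq:ex} with $\eta=0$ under the LQG controller. For every $\eps\in(0,1]$ and every $\xh_0$, with probability one:
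\begin{enumerate}[label=(\textbf{\alph*}),noitemsep,topsep=2pt]
\item $\|\vx_t\|\ge e^{t}$ for all sufficiently large $t$;
\item $\|\vS_t\|\ge e^{2t}$ for infinitely many $t$.
\end{enumerate}
In particular, $J_\eps^{\LQG}=\infty$ for every $\eps\in(0,1]$, and $\eps^\star=0$.
\end{theorem}

The proof is in Section~\ref{sec:main}. Informally, the first input jams the first three sensors with white noise, and the third input mixes the second state into the first sensor. Suppose that the third input is large and halves at each step. Since $a_1=a_2/2$, an error direction that the first sensor misses at one step is missed again at the next. The error in the first state then exceeds the jamming noise by enough to offset the factor $\eps$, so the first input grows. This jams the third sensor. The third input therefore receives almost no correction and keeps halving, while the error in the third state grows. When that error is finally observed, it produces a still larger third input.

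The next result, proved in Section~\ref{sec:reset}, shows that other controllers have no such difficulty.

\begin{proposition}[Bounded optimal cost]\label{prop:reset}
Suppose Assumption~\ref{as} holds, $(\vA,\vB)$ is controllable and $(\vA,\vC_0)$ is observable. Then $\sup_{\eps\in[0,1]}J_\eps^\star<\infty$ and $\limsup_{\eps\to0}J_\eps^\star\le J_0^\star$.
\end{proposition}

Thus $J_\eps^{\LQG}/J_\eps^\star$ in Theorem~\ref{thm:main} equals $1$ at $\eps=0$ and is infinite for every $\eps\in(0,1]$. Over a horizon $T$, the LQG controller pays $e^{\Omega(T)}$, while the policy behind Proposition~\ref{prop:reset} pays $O(T)$. The exponential order is the worst possible, since open-loop covariances grow at most exponentially.

Proposition~1 of the arXiv version of~\cite{SCJFD} asserts that $\vS_t$ is bounded for all inputs if $(\vA,\vC_0^\perp)$ is observable. Here $\vC_0^\perp$ is the component of $\vC_0$ that is Frobenius-orthogonal to $\vC_1,\dots,\vC_p$. In~\eqref{eq:ex} we have $\vC_0^\perp=\vI_6$, so Theorem~\ref{thm:main}(b) contradicts that assertion. Its proof infers $\vv^\T\bv{U}^\T\bv{V}\vv=0$ from $\tr(\bv{U}^\T\bv{V})=0$, which is not valid. The two theorems of~\cite{SCJFD} do not depend on this step.

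\subsection{Sufficient Condition for a Positive Margin}
\begin{definition}[Resonance]
The problem $(\vA,\vB,\vQ,\vR)$ is resonant if $\alpha=\lambda\alpha'$ for some eigenvalue $\lambda$ of $\vF$ and some eigenvalues $\alpha,\alpha'$ of $\vA$ with $|\alpha|\ge1$.
\end{definition}

A resonance forces $1\le|\alpha|<|\alpha'|$. Hence scalar systems, and systems with spectral radius at most one, are never resonant. The system~\eqref{eq:ex} is resonant exactly when $\eta=0$.

\begin{theorem}[Positive margin]\label{thm:pos}
Suppose Assumption~\ref{as} holds and the problem is not resonant. For any $\vC_1,\dots,\vC_p$ there is $\eps_0>0$ such that, under the LQG controller,
\[
\sup_{0\le\eps\le\eps_0}\ \sup_{t\ge0}\ \E\big[\|\vx_t\|^4+\|\vS_t\|^2\big]<\infty.
\]
Moreover, $\lim_{\eps\to0}J_\eps^{\LQG}=J_0^\star$.
\end{theorem}

The proof is in Section~\ref{sec:pos}. The theorem assumes nothing about observability at nonzero inputs. Our last result, proved in Section~\ref{sec:sharp}, shows how the margin closes as the resonance is approached.

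\begin{theorem}[Margin near resonance]\label{thm:sharp}
There is a numerical constant $c_0\in(0,1)$ such that the following holds for the system~\eqref{eq:ex} under the LQG controller, for $0<|\eta|\le1/2$ and every $\xh_0$:
\begin{enumerate}[label=(\textbf{\alph*}),noitemsep,topsep=2pt]
\item if $|\eta|\le\eps\le1$, then (a) and (b) of Theorem~\ref{thm:main} hold with probability one;
\item if $\eps\le c_0|\eta|$, then $\sup_t\E\|\vx_t\|^2<\infty$.
\end{enumerate}
Hence $c_0|\eta|\le\eps^\star\le|\eta|$.
\end{theorem}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We prove (a) and (b) whenever $0<\eps\le1$ and $|\eta|\le\min\{\eps,1/2\}$. Sections~\ref{sec:cost} and~\ref{sec:rec} do not use the restriction $|\eta|\le\eps$.

\subsubsection{Cost Matrices}\label{sec:cost}
For $i=1,2,3$, the coordinates $(i,i+3)$ form a subsystem with state matrix $\diag(a_i,0)$ and input vector $\one=(1,1)^\T$. Under~\eqref{eq:gain} its closed-loop matrix is $\vphi\ve_1^\T$, where $\vphi=(1/2,-k_i)^\T$. This matrix has eigenvalues $1/2$ and $0$. The vectors $\one,\vphi$ form a basis, so we can define $\vK_i\succ0$, $R_i$ and $\vQ_i$ by
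\[
\one^\T\vK_i\one=8,\quad \one^\T\vK_i\vphi=k_i^{-1},\quad \vphi^\T\vK_i\vphi=1,\qquad R_i=k_i^{-2},\qquad \vQ_i=\vK_i-2\ve_1\ve_1^\T.
\]
Substitution verifies~\eqref{eq:ric}. Also $\ve_1^\T\vK_i^{-1}\ve_1=(3-k_i^{-1})/(8-k_i^{-2})<1/2$, so $\vQ_i\succ0$. We take $\vQ$ and $\vR$ to be the direct sums of these blocks.

\subsubsection{Closed-Loop Recursion}\label{sec:rec}
Set
\[
f_t=\eps(\vu_t)_3,\quad g_t=\eps(\vu_t)_1,\quad r_t=1+\frac{g_t^2}{2},\quad
\vH_t=\begin{bmatrix}1&f_t\\0&1\end{bmatrix},\quad \vA_\circ=\diag(a_1,a_2).
\]
Given $\Ical_t$, the last three states have covariance $\vI_3$ and are independent of the first three. Observing the last three outputs reduces this covariance to $\vI_3/2$. After subtracting a known term, the first three outputs therefore observe the first three states through $\diag(\vH_t,1)$, with independent noise $\Ncal(0,r_t\vI_3)$.

It follows that $\vS_t=\diag(\vPi_t,s_t,\vI_3)$, where $\vPi_t\succeq\vI_2$ and $s_t\ge1$. Write $S_t=(\vPi_t)_{11}$. By~\eqref{eq:kf},
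\begin{equation}\label{eq:rec}
\begin{aligned}
\vPi_{t+1}&=\vA_\circ\big(\vPi_t^{-1}+\vH_t^\T\vH_t/r_t\big)^{-1}\vA_\circ+\vI_2,&\qquad g_{t+1}&=g_t/2+d_t'\zeta_t',\\
s_{t+1}&=b^2s_tr_t/(s_t+r_t)+1,& f_{t+1}&=f_t/2+d_t\zeta_t.
\end{aligned}
\end{equation}
Here $\zeta_t,\zeta'_t$ are independent standard Gaussians, independent of $\Ical_t$, and $d_t,d_t'>0$ are given by
\begin{equation}\label{eq:d}
d_t^2=\eps^2k_3^2(b^2s_t+1-s_{t+1})=\frac{\eps^2k_3^2b^2s_t^2}{s_t+r_t},\qquad (d_t')^2=\eps^2k_1^2(a^2S_t+1-S_{t+1}).
\end{equation}
The recursion~\eqref{eq:rec} implies
\begin{gather}
\tfrac12b^2\min\{s_t,r_t\}\le s_{t+1}\le2b^2\min\{s_t,r_t\},\label{eq:s}\\
S_{t+1}\le a^2(1+f_t^2)r_t+1,\qquad (\vPi_{t+1})_{22}\le a_2^2r_t+1.\label{eq:one}
\end{gather}
The deviation of the third input from the resonant pattern is
\[
D_t:=f_{t+1}-(a_1/a_2)f_t=d_t\zeta_t-\eta f_t/2,
\]
which is nonzero almost surely.

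\begin{lemma}[Two observations]\label{lem:two}
There is $c_a$, depending only on $a$, such that
\[
S_{t+2}\le c_a\,(r_t+r_{t+1}+f_{t+1}^2)\,(1+f_t^2/D_t^2).
\]
\end{lemma}
\begin{proof}
Work in the frozen model, subtract known terms, and let $\xi_1,\xi_2$ be the first two states at time $t$. The first sensor gives $y=\xi_1+f_t\xi_2$ plus noise of variance $r_t$. At the next step it gives $y'=a_1\xi_1+a_2f_{t+1}\xi_2$ plus independent noise of variance $1+f_{t+1}^2+r_{t+1}$. Hence $\hat\xi_2=(y'-a_1y)/(a_2D_t)$ estimates $\xi_2$ with error variance
\[
(1+f_{t+1}^2+r_{t+1}+a^2r_t)/(a_2D_t)^2.
\]
Predicting $(\vx_{t+2})_1$ by $a^2(y-f_t\hat\xi_2)$ gives the bound.
\end{proof}

We next bound how fast the inputs can shrink. Let $U_t$ be the conditional distribution function of $|g_{t+1}|$ given $\Ical_t$, evaluated at $|g_{t+1}|$. Then $U_t$ is uniform on $(0,1)$ and independent of $(\Ical_t,\zeta_t)$. Put $\gamma_t=U_t^2/36$, and define $\tilde\gamma_t$ in the same way from $|f_{t+1}|$. Lemma~\ref{lem:ball} gives
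\[
g_{t+1}^2\ge\gamma_t\big(g_t^2+4(d'_t)^2\big),\qquad f_{t+1}^2\ge\tilde\gamma_t\big(f_t^2+4d_t^2\big).
\]
By~\eqref{eq:d}, $(d_t')^2+\eps^2S_{t+1}\ge a^2\eps^2S_t$ and $d_t^2+\eps^2s_{t+1}\ge b^2\eps^2s_t$. Therefore the quantities
\[
Y_t:=\max\{r_t,\eps^2S_t\},\qquad V_t:=\max\{f_t^2,\eps^2s_t\}
\]
satisfy
\begin{equation}\label{eq:low}
r_{t+1}\ge\gamma_tr_t,\qquad Y_{t+1}\ge\gamma_t\max\{r_t,a^2\eps^2S_t\},\qquad V_{t+1}\ge\tilde\gamma_t\max\{f_t^2,b^2\eps^2s_t\}.
\end{equation}
Since $\E\gamma_t^{-1/4}=2\sqrt6\le\frac23e^2$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Prob_t\big(\gamma_t\cdots\gamma_{t+j-1}<e^{-8j-x}\big)\le(2/3)^je^{-x/4}\qquad(j\ge1,\ x\ge0).
\end{equation}
The same bound holds for $\tilde\gamma$.

\subsubsection{A Single Burst}
Let $W_t=\max_{0\le i\le t}b^{-2(t-i)}V_i$, and call the time $t$ \emph{armed} if $f_t^2=W_t$. This property is determined by $\Ical_t$.

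Let $\theta_j=\eps b^{-2}(6b)^{-j}/4$. Given an integer $j_0\ge6$, call the time $t$ \emph{favorable} if, for every $j\ge0$:
\begin{enumerate}[label=(F\arabic*),noitemsep,topsep=2pt,leftmargin=3em]
\item $\gamma_t\cdots\gamma_{t+j}\ge e^{-8(j+1)}$;
\item $|D_{t+j}|\ge\theta_jd_{t+j}/12$;
\item $|\zeta_{t+j}|\le\theta_j$ if $j<j_0$, and $|\zeta_{t+j}|\le1/\theta_j$ if $j\ge j_0$.
\end{enumerate}

\begin{lemma}[Favorable times]\label{lem:fav}
There is $p_0>0$, depending only on $\eps$ and $j_0$, such that $\Prob_t(t\text{ is favorable})\ge p_0$. For each $j\ge j_0$, the $\Prob_t$-probability that a condition with index $j$ fails is at most $(2/3)^j$.
\end{lemma}
\begin{proof}
Let $j\ge j_0$. By Lemma~\ref{lem:ball} and Chebyshev's inequality, (F2) or (F3) fails with $\Prob_{t+j}$-probability at most $\theta_j/4+\theta_j^2\le\frac13(2/3)^j$. By~\eqref{eq:tail}, (F1) fails with $\Prob_t$-probability at most $(2/3)^{j+1}$. This proves the second claim.

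For $j<j_0$ we have $\Prob(|\zeta_{t+j}|\le\theta_j)\ge\theta_j/2$. So (F2), (F3) and $U_{t+j}\ge1/2$ hold together with $\Prob_{t+j}$-probability at least $\theta_j/8$. Condition on this happening for all $j<j_0$. Then $\gamma_{t+j}\ge e^{-5}$ for these $j$, so (F1) holds for them. By~\eqref{eq:tail}, (F1) now fails at an index $j\ge j_0$ with probability at most $(2/3)^{j+1-j_0}e^{-3j_0/4}\le(2/3)^{j+1}$. Since $\sum_{j\ge6}(2/3)^j<1/2$, we may take $p_0=\frac12\prod_{j<j_0}(\theta_j/8)$.
\end{proof}

The following deterministic statement is the core of the proof.

\begin{lemma}[Burst]\label{lem:burst}
There is a numerical constant $a$ with the following property. For each $\eps\in(0,1]$ there are $j_0\ge6$ and $M$ such that, if $|\eta|\le\min\{\eps,1/2\}$ and $t$ is armed and favorable, then
\[
f_{t+j}^2\ge16^{-j}f_t^2\quad\text{and}\quad r_{t+j}^2\ge\frac{e^{216j}}{Mf_t^2}
\qquad\text{for every $j\ge1$ with }16^{-j}f_t^2\ge\eps^{-2}.
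\]
\end{lemma}
\begin{proof}
We may assume $|f_t|\ge1/\eps$. For a time $i$ with $f_i\ne0$, define
\[
q_i(\vv)=(v_1+f_iv_2)^2+\eps^2v_1^2,\qquad P_i=\min_{\vv\ne0}\frac{q_i(\vv)}{\vv^\T\vPi_i^{-1}\vv},\qquad X_i=\min\{P_i,r_i\},\qquad \Phi_i=X_iY_i.
\]
The Cauchy--Schwarz inequality gives $v_1^2\le S_i\,\vv^\T\vPi_i^{-1}\vv$. Taking $\vv=(1,-1/f_i)^\T$, we obtain
\begin{equation}\label{eq:PS}
P_i\le\eps^2S_i.
\end{equation}
From~\eqref{eq:rec} we also have
\begin{equation}\label{eq:inf}
\vPi_{i+1}^{-1}\preceq\vA_\circ^{-1}\big(\vPi_i^{-1}+\vH_i^\T\vH_i/r_i\big)\vA_\circ^{-1}.
\end{equation}

\textbf{(a) The initial value of $\Phi$.} Since $t$ is armed, $f_{t-i}^2\le b^{2i}f_t^2$. By~\eqref{eq:s}, $s_t\le(2b^2)^t$, and $s_t\le(2b^2)^ir_{t-i}$ for $1\le i\le t$. Iterate~\eqref{eq:inf} from $\vPi_0=\vI_2$, and use $a_2\ge a\ge2b^2$ and $|f_t|\ge1$. This gives
\begin{align*}
\vv^\T\vPi_t^{-1}\vv&\le\|\vA_\circ^{-t}\vv\|^2+\sum_{i=1}^t\frac{\|\vH_{t-i}\vA_\circ^{-i}\vv\|^2}{r_{t-i}}\\
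&\le\frac{v_1^2+f_t^2v_2^2}{s_t}\Big(1+3\sum_{i\ge1}(2b^4/a^2)^i\Big)\le\frac{12\,q_t(\vv)}{\eps^2s_t}.
\end{align*}
Hence $P_t\ge\eps^2s_t/12$, and by~\eqref{eq:s},
\begin{equation}\label{eq:init}
\Phi_t\ge\frac{\eps^2}{12}\min\{s_t,r_t\}^2\ge\frac{\eps^2s_{t+1}^2}{48b^4}.
\end{equation}

\textbf{(b) Growth on clean steps.} Call step $i$ \emph{clean} if $|f_i|\ge1/\eps$ and $|d_i\zeta_i|\le\eps|f_i|/4$. We claim that a clean step satisfies
\begin{equation}\label{eq:clean}
1/4\le f_{i+1}/f_i\le3/4,\qquad \Phi_{i+1}\ge a\gamma_i^2\,\Phi_i.
\end{equation}
We have $f_{i+1}=(1+\delta)f_i/2$ with $|\delta|\le\eps/2$, which gives the first part. The number $\omega=(1+\eta)/(1+\delta)$ satisfies $0<\omega\le3$ and $|1-\omega|\le3\eps$. This is where we use $|\eta|\le\eps$. It follows that
\[
a^2q_i(\vA_\circ^{-1}\vv)=\big(\omega(v_1+f_{i+1}v_2)+(1-\omega)v_1\big)^2+\eps^2v_1^2\le19\,q_{i+1}(\vv).
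\]
Moreover, $|f_i|\ge1/\eps$ implies $\|\vH_i\vv\|^2\le3q_i(\vv)$. So~\eqref{eq:inf} gives $1/P_{i+1}\le19a^{-2}(1/P_i+3/r_i)$, and hence $P_{i+1}\ge a^2X_i/76\ge aX_i$. Now apply~\eqref{eq:low} in two cases.
\begin{itemize}[noitemsep,topsep=2pt]
\item If $r_i\le a\eps^2S_i$, then $Y_{i+1}\ge a\gamma_iY_i$ and $X_{i+1}\ge\gamma_iX_i$.
\item If $r_i>a\eps^2S_i$, then $Y_i=r_i$, and $r_i\ge aX_i$ by~\eqref{eq:PS}. Thus $Y_{i+1}\ge\gamma_iY_i$ and $X_{i+1}\ge a\gamma_iX_i$.
\end{itemize}
This proves~\eqref{eq:clean}.

\textbf{(c) All steps are clean.} Relabel time so that $t=0$. Fix $j\ge0$ with $16^{-j}f_0^2\ge\eps^{-2}$, and suppose that steps $0,\dots,j-1$ are clean. We show that step $j$ is clean. By~\eqref{eq:clean}, \eqref{eq:low}, (F1), \eqref{eq:s} and $\eps^2s_0\le f_0^2$, we have, for $0\le i\le j$,
\begin{equation}\label{eq:ind}
16^{-j}f_0^2\le f_j^2\le f_i^2\le f_0^2,\qquad r_i\le e^{8j}r_j,\qquad \eps^2s_j\le(32b^2)^jf_j^2.
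\end{equation}
In particular $|f_j|\ge1/\eps$, and $d_j\le\eps b^2\sqrt{s_j}\le b^2(6b)^j|f_j|$. If $j<j_0$, then (F3) shows that step $j$ is clean.

For the remaining estimates, write $x\lesssim y$ if $x\le M\beta^jy$. Here $\beta\ge1$ is a numerical constant that does \emph{not} depend on $a$, and $M$ depends only on $a$ and $\eps$. Neither depends on $j$, $j_0$, $\eta$ or the trajectory. For $j\ge1$, combining~\eqref{eq:init}, \eqref{eq:clean}, (F1) and $s_j\le(2b^2)^{j-1}s_1$ gives
\begin{equation}\label{eq:prod}
a^js_j^2\lesssim\Phi_j\le r_j\max\{r_j,S_j\}.
\end{equation}
By~\eqref{eq:one} and~\eqref{eq:ind}, $S_j\lesssim f_0^2r_j$. Since $s_j\ge1$, we get
\begin{equation}\label{eq:rbig}
a^j\lesssim f_0^2r_j^2.
\end{equation}

Now let $j\ge j_0$, and put $\psi=f_j^2/d_j^2$. Since $d_j^2\lesssim s_j\lesssim f_j^2$, we have $1\lesssim\psi$. The function $s^2/(s+r)$ increases in $s$ and decreases in $r$, while $s_{j-2}\ge s_j/(4b^4)$ and $r_{j-2}\le e^{8j}r_j$. Together with (F2), this gives $d_j\lesssim d_{j-2}\lesssim|D_{j-2}|$. Lemma~\ref{lem:two} and~\eqref{eq:ind} therefore yield
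\[
S_j\lesssim(r_j+f_j^2)\,\psi.
\]
On the other hand, \eqref{eq:d} and~\eqref{eq:ind} give
\[
f_j^2=\psi d_j^2\lesssim\psi s_j,\qquad r_j\lesssim s_j^2/d_j^2=\psi s_j^2/f_j^2\lesssim\psi s_j.
\]
Thus $S_j\lesssim\psi^2s_j$, and~\eqref{eq:prod} becomes $a^j\lesssim\psi^3$. By (F3),
\begin{equation}\label{eq:small}
d_j^2\zeta_j^2/f_j^2\le1/(\psi\theta_j^2)\lesssim a^{-j/3}.
\end{equation}

Let $\beta$ and $M$ be valid for both~\eqref{eq:rbig} and~\eqref{eq:small}. Choose $a=\max\{2b^2,(2\beta)^3,e^{216}\beta\}$, and then choose $j_0\ge6$ with $M2^{-j_0}\le\eps^2/16$. Now~\eqref{eq:small} shows that step $j$ is clean, which completes the induction. The lemma follows from~\eqref{eq:ind} and~\eqref{eq:rbig}.
\end{proof}

\subsubsection{Repeated Bursts}
Fix $a$, $j_0$ and $M$ as in Lemma~\ref{lem:burst}. The bound~\eqref{eq:tail} and Lemma~\ref{lem:fav} also hold at stopping times, by conditioning on their value.

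\begin{lemma}[Doubling]\label{lem:double}
There are $\bar\ell,\bar c>0$, depending only on $\eps$, with the following property. Let $\tau$ be a finite stopping time with $V_\tau=\max_{i\le\tau}V_i$. Put $\ell=\log V_\tau$ and $\tau'=\inf\{t\ge\tau:\log V_t\ge2\ell\}$. On the event $\ell\ge\bar\ell$, with $\Prob_\tau$-probability at least $1-e^{-\bar c\sqrt\ell}$,
\[
\tau'\le\tau+\ell/9\qquad\text{and}\qquad\log V_t\ge\ell/2\quad\text{for }\tau\le t\le\tau'.
\]
\end{lemma}
\begin{proof}
\textbf{(a) Waiting costs little.} Let $\Gamma_j=-\sum_{i=0}^{j-1}\log\tilde\gamma_{\tau+i}$, and let $\nu_j$ be the number of armed times in $[\tau,\tau+j)$. Put $\Delta_t=\log(W_t/V_t)\ge0$, so that $\Delta_\tau=0$. We have $W_{t+1}=\max\{V_{t+1},e^{-80}W_t\}$ and $V_{t+1}\ge\tilde\gamma_tV_t$. Hence
\[
\Delta_{t+1}\le\Delta_t-\log\tilde\gamma_t-80\cdot\mathbf{1}\{\Delta_{t+1}>0\}.
\]
Summing shows that at most $\Gamma_j/80$ times in $[\tau,\tau+j)$ have $\Delta_t>0$. At every other unarmed time $V_t=\eps^2s_t$, and then $V_{t+1}\ge e^{80}\tilde\gamma_tV_t$ by~\eqref{eq:low}. Consequently,
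\[
\log V_{\tau+j}\ge\ell+80(j-\nu_j)-2\Gamma_j.
\]
By~\eqref{eq:tail}, outside an event of probability at most $2e^{-\ell/64}$ we have $\Gamma_j\le8j+\ell/16$ for all $j$. With $h=\lfloor\sqrt{\ell/640}\rfloor$, it then follows that
\begin{equation}\label{eq:wait}
\log V_{\tau+j}\ge3\ell/4+64j\qquad\text{whenever }\nu_j\le h^2.
\end{equation}

\textbf{(b) An early armed time is favorable.} Number the armed times in $[\tau,\infty)$, and consider those numbered $h,2h,\dots,h^2$. They are stopping times at least $h$ steps apart. Each satisfies the conditions (F1)--(F3) with indices $j<h$ with conditional probability at least $p_0$, and this is decided within $h$ steps. By Lemma~\ref{lem:fav}, if $h\ge j_0$, the probability that all these times exist and none is favorable is at most $(1-p_0)^h+3h(2/3)^h$.

\textbf{(c) The burst doubles $\log V$.} Exclude the exceptional events of (a) and (b). For large $\ell$ their total probability is at most $e^{-\bar c\sqrt\ell}$. Let $\sigma\in[\tau,\infty]$ be the first time from $\tau$ on that is both armed and favorable. The bound~\eqref{eq:wait} holds whenever $\tau+j\le\sigma$. Hence $\min\{\sigma,\tau'\}\le\tau+5\ell/256+1$, and we are done if $\tau'\le\sigma$.

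Otherwise $3\ell/4\le\log f_\sigma^2<2\ell$. Put $j_1=\lfloor\ell/24\rfloor$, and take $\ell$ large. For $j\le2j_1$ we have $16^{-j}f_\sigma^2\ge e^{\ell/2}\ge\eps^{-2}$, so Lemma~\ref{lem:burst} gives $V_{\sigma+j}\ge e^{\ell/2}$. For $j_1\le j\le2j_1$ it also gives
\[
2\log r_{\sigma+j}\ge216j_1-\log M-2\ell\ge6\ell.
\]
By~\eqref{eq:s}, $s_{\sigma+2j_1}\ge\min\{(b^2/2)^{j_1},e^{3\ell}\}=e^{3\ell}$. Thus $V_{\sigma+2j_1}\ge\eps^2e^{3\ell}\ge e^{2\ell}$, and
\[
\tau'-\tau\le5\ell/256+1+\ell/12\le\ell/9.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\sup_tV_t=\infty$ almost surely. If $s_t$ is bounded, then~\eqref{eq:s} forces $r_t\le s_t$ infinitely often, and at those times $d_t\ge\eps$. So, on the event that $s_t$ is bounded, $\sum_t\Prob_t(|f_{t+1}|>x)=\infty$ for every $x$. By the conditional Borel--Cantelli lemma, $f_t$ is almost surely unbounded on that event.

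Let $\tau_0$ be the first time with $V_t\ge e$. Define $\ell_k=\log V_{\tau_k}$ and $\tau_{k+1}=\tau_k'$. These times are finite, each is a record time of $V$, and $\ell_{k+1}\ge2\ell_k\ge2^{k+1}$. By the Borel--Cantelli lemma, the conclusion of Lemma~\ref{lem:double} holds at $\tau_k$ for all $k$ from some random $k_0$ on. For such $k$ we have $\tau_{k+1}\le\tau_{k_0}+2\ell_k/9$, and $\log V_t\ge\ell_k/2$ on $[\tau_k,\tau_{k+1}]$. Hence
\begin{equation}\label{eq:rate}
\log V_t\ge\tfrac94(t-\tau_{k_0})\qquad\text{for all }t\ge\tau_{k_0}.
\end{equation}

Given $\Ical_t$, the variable $(\vx_t)_3$ is Gaussian with second moment $f_t^2/(\eps k_3)^2+s_t\ge V_t/b^2$. Lemma~\ref{lem:ball} with $\theta=t^{-2}$ and the Borel--Cantelli lemma give $|(\vx_t)_3|\ge\sqrt{V_t}/(bt^2)$ for all large $t$. With~\eqref{eq:rate}, this proves (a). It also gives $\E\|\vx_t\|^2\ge e^{2t}/2$ for large $t$, so $J_\eps^{\LQG}=\infty$.

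Finally, $|\zeta_t|\le t$ for all large $t$, almost surely. If $s_t\le e^{2t}$ for all large $t$, then~\eqref{eq:rec} and~\eqref{eq:d} give $V_t=O(t^2e^{2t})$. This contradicts~\eqref{eq:rate}, and proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reset}}\label{sec:reset}
\begin{proof}
We alternate observation and control, a standard device in output feedback~\cite{Coron,BS}. A \emph{reset} lasts $2n$ steps. During the first $n$ steps we apply the zero input. By observability, the outputs give a linear estimate of the current state whose error is a fixed linear function of the noise in those steps. During the next $n$ steps we ignore the outputs, and apply inputs, linear in this estimate, that steer it to zero.

The state after a reset is a fixed linear function of the noise in those $2n$ steps. Its law $\Ncal(0,\vS_*)$ therefore depends neither on $\eps$ nor on the starting state $\vx$. The expected cost of the reset is at most $c(1+\|\vx\|^2)$, with $c$ independent of $\eps$.

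After an initial reset, repeat the following cycle: run the LQG controller for $k$ steps with the filter restarted from $(0,\vS_*)$, and then reset. All cycles have the same expected cost $\Psi_k(\eps)$, so $J_\eps^\star\le\Psi_k(\eps)/(k+2n)$. Taking $k=0$ proves the first claim.

For fixed $k$ and a fixed noise realization, the trajectory over a cycle is continuous in $\eps$. Its fourth moments are bounded uniformly in $\eps$, by~\eqref{eq:kf} and the open-loop bound on the covariance. Hence $\Psi_k$ is continuous. Classical LQG theory gives $\Psi_k(0)=kJ_0^\star+o(k)$. Letting $\eps\to0$ and then $k\to\infty$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}\label{sec:pos}
The proof combines a determinant potential with a martingale small-ball bound. Both devices are familiar from least squares estimation~\cite{LW,SMTJR}.

Put $N=n^2+2n$ and $G_t=\|\xh_t\|_{\vK}+\|\vS_t\|^{1/2}$. Below, $c$ denotes constants that may change from line to line. They depend on the problem data, but not on $\eps$, $t$, or the parameters $\Lambda$ and $\theta$ introduced later.

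We have $\vS_t\succeq\vI_n/c$, so the open-loop bound gives $\|\vS_{t+j}\|\le c\|\vS_t\|$ for $0\le j\le N$. By~\eqref{eq:ric}, there is $\rho<1$ with $\|\vF\vx\|_{\vK}\le\rho\|\vx\|_{\vK}$ for all $\vx$. Thus~\eqref{eq:kf} and Minkowski's inequality give
\begin{equation}\label{eq:mom}
\big(\E_tG_{t+j}^8\big)^{1/8}\le\rho G_t+c\|\vS_t\|^{1/2},\qquad1\le j\le N.
\end{equation}
Let $\bar\vS=\vA^N\vS_t(\vA^N)^\T+\sum_{j<N}\vA^j\vS_w(\vA^j)^\T$. Its $i$-th eigenvalue is at most $c$ times the $i$-th eigenvalue of $\vS_t$. Hence, for a constant $c_1\ge1$,
\begin{equation}\label{eq:det}
\vS_{t+N}\preceq\bar\vS,\qquad\det\bar\vS\le c_1\det\vS_t.
\end{equation}

\begin{lemma}[Large covariances lose volume]\label{lem:vol}
Suppose the problem is not resonant. Let $\Lambda\ge1$, $\theta\in(0,1)$ and $\Bcal=\{\det\vS_{t+N}\ge\Lambda^{-1}\det\vS_t\}$. Whenever $\|\vS_t\|\ge c$,
\[
\Prob_t(\Bcal)\le3N\theta+c\Lambda\theta^{-2N}\,\frac{1+\eps^2G_t^2}{\|\vS_t\|}.
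\]
\end{lemma}
\begin{proof}
Condition on $\Ical_t$. Let $\vv$ be a top eigenvector of $\vS_t$ of length $\|\vS_t\|^{1/2}$, so that $\vv\vv^\T\preceq\vS_t$. Put $\vo_j=\vC(\eps\vu_{t+j})\vA^j\vv$.

\textbf{(a) On $\Bcal$, the vectors $\vo_j$ are small.} By~\eqref{eq:det}, the eigenvalues of $\bar\vS^{-1/2}\vS_{t+N}\bar\vS^{-1/2}$ are at most $1$, and on $\Bcal$ their product is at least $1/(c_1\Lambda)$. So $\vS_{t+N}\succeq\bar\vS/(c_1\Lambda)$, and $\|\vA^N\vv\|^2_{\vS_{t+N}^{-1}}\le c_1\Lambda$. Let $\vv_0,\dots,\vv_N$ be the minimizer in~\eqref{eq:var} for $\vh=\vA^N\vv$. Then
\[
\|\vv_j-\vA^j\vv_0\|\le c\sqrt\Lambda\quad(j\le N),\qquad\|\vC(\eps\vu_{t+j})\vv_j\|\le c\sqrt\Lambda\quad(j<N).
\]
In particular, $\|\vA^N(\vv-\vv_0)\|\le c\sqrt\Lambda$. For $n\le j\le N$ the matrices $\vA^j$ and $\vA^N$ have the same kernel, so $\|\vA^j(\vv-\vv_0)\|\le c\sqrt\Lambda$ as well. Therefore $\|\vA^j\vv-\vv_j\|\le c\sqrt\Lambda$, and
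\begin{equation}\label{eq:o}
\|\vo_j\|\le c\sqrt\Lambda\,(1+\eps G_{t+j})\qquad\text{on $\Bcal$, for }n\le j<N.
\end{equation}

\textbf{(b) A combination of the $\vo_j$ has a large mean.} Let $\chi(x)=\sum_{l=0}^{n^2}\chi_lx^l$ be the characteristic polynomial of $\vF\otimes\vA$. Since $\E_t\vu_{t+j}=\vL\vF^j\xh_t$, the vector $\E_t\vo_j-\vC_0\vA^j\vv$ is a fixed linear function of $(\vF\otimes\vA)^j(\xh_t\otimes\vv)$. The Cayley--Hamilton theorem gives
\[
\E_t\sum_{l=0}^{n^2}\chi_l\vo_{i+l}=\vC_0\vA^i\chi(\vA)\vv,\qquad n\le i<2n.
\]
Write $\vv=\vv_{\rm s}+\vv_{\rm u}$, according to the eigenvalues of $\vA$ of modulus $<1$ and $\ge1$. Since there is no resonance, $\vA^n\chi(\vA)$ is invertible on the second of these invariant subspaces. If all the right-hand sides above vanish, then $\vA^n\chi(\vA)\vv$ is unobservable, and detectability forces $\vv_{\rm u}=0$. This implication holds for every vector $\vv$, so by linear algebra
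\[
\|\vv_{\rm u}\|\le c\max_{n\le i<2n}\|\vC_0\vA^i\chi(\vA)\vv\|.
\]
The stable part of the open-loop covariance is bounded in $t$, so $\|\vv_{\rm s}\|\le c$. Hence $\|\vv_{\rm u}\|\ge\|\vS_t\|^{1/2}/2$ once $\|\vS_t\|$ exceeds a constant. We can therefore choose, using only $\Ical_t$, an index $i$ and a coordinate $Z$ of $\sum_l\chi_l\vo_{i+l}$ such that $(\E_tZ)^2\ge\|\vS_t\|/c$.

\textbf{(c) This combination is rarely small.} The variable $Z$ is affine in $\xh_t,\dots,\xh_{t+N-1}$. By~\eqref{eq:kf}, the martingale $Z_j=\E_{t+j}Z$ has conditionally Gaussian increments. Lemma~\ref{lem:ball} gives $\Prob_{t+j}(|Z_{j+1}|<\theta|Z_j|)\le3\theta$. Thus $Z^2\ge\theta^{2N}\|\vS_t\|/c$ outside an event of probability at most $3N\theta$. On $\Bcal$, \eqref{eq:o} gives $Z^2\le c\Lambda(1+\eps^2\sum_{j=1}^{N}G_{t+j}^2)$. Markov's inequality and~\eqref{eq:mom} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
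Choose $\delta,\kappa\in(0,1)$ so small that $\rho_1:=(\rho+c\delta)^4c_1^\kappa<1$, with $c$ from~\eqref{eq:mom}. Define
\[
\Vcal_t=G_t^4\,(\det\vS_t)^\kappa.
\]
We distinguish three cases, using a threshold $\bar G$ to be chosen.

If $\|\vS_t\|^{1/2}\le\delta G_t$, then~\eqref{eq:mom} and~\eqref{eq:det} give $\E_t\Vcal_{t+N}\le\rho_1\Vcal_t$.

Next suppose that $\|\vS_t\|^{1/2}>\delta G_t$ and $G_t\ge\bar G$. For large $\bar G$, the Cauchy--Schwarz inequality, \eqref{eq:mom}, \eqref{eq:det} and Lemma~\ref{lem:vol} give
\[
\E_t\Vcal_{t+N}\le c\big(\Lambda^{-\kappa}+\Prob_t(\Bcal)^{1/2}\big)\Vcal_t,\qquad
\Prob_t(\Bcal)\le3N\theta+c\Lambda\theta^{-2N}\delta^{-2}(\bar G^{-2}+\eps^2).
\]
Choose $\Lambda$ large, then $\theta$ small, and then $\bar G$ large and $\eps_0$ small. This gives $\E_t\Vcal_{t+N}\le\rho_1\Vcal_t$ for $\eps\le\eps_0$.

Finally, if $G_t<\bar G$, then $\E_t\Vcal_{t+N}$ is at most a constant $c_2$.

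In all cases $\E\Vcal_{t+N}\le\rho_1\E\Vcal_t+c_2$. Since $\det\vS_t$ is bounded below, $\E G_t^4$ is bounded uniformly in $t$ and $\eps\le\eps_0$. This proves the moment bound.

Completing the square with~\eqref{eq:ric} now gives
\[
J_\eps^{\LQG}=\tr(\vK\vS_w)+\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\tr\big(\vL^\T(\vR+\vB^\T\vK\vB)\vL\,\vS_t\big).
\]
At $\eps=0$ the covariance recursion converges to a limit $\vS_\infty$ from every initial condition~\cite{AM}. By monotonicity, the convergence is uniform on bounded sets. Given $x>0$, choose $k$ such that $k$ iterations bring every covariance of norm at most $x$ within $1/x$ of $\vS_\infty$.

The matrix $\vS_{t+k}$ is a continuous function of $(\vS_t,\eps\vu_t,\dots,\eps\vu_{t+k-1})$. By the bound on $\E G_t^4$, we have $\eps\vu_t\to0$ in probability as $\eps\to0$, uniformly in $t$. Hence
\[
\limsup_{\eps\to0}\ \sup_t\ \Prob\big(\|\vS_{t+k}-\vS_\infty\|>2/x\big)\le c/x^2.
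\]
Since $x$ is arbitrary and $\E\|\vS_t\|^2$ is uniformly bounded, $\limsup_t\E\|\vS_t-\vS_\infty\|\to0$ as $\eps\to0$. Therefore $J_\eps^{\LQG}\to J_0^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
\begin{proof}
Part (a) was proved in Section~\ref{sec:main}. For (b), the case $\eps=0$ is classical, so let $\eps>0$. Write $c$ for numerical constants, and put
\[
\varphi_t=\E\sum_{i=1}^3(\xh_t)_i^2,\qquad \psi_t=\E[\tr\vPi_t+s_t].
\]
Both are finite. By~\eqref{eq:kf} and~\eqref{eq:gain}, $\varphi_{t+1}\le\varphi_t/4+c\psi_t$ and $\E[r_t+f_t^2]\le c(1+\eps^2\varphi_t)$. By~\eqref{eq:s} and~\eqref{eq:one},
\[
\E\big[(\vPi_{t+1})_{22}+s_{t+1}\big]\le c(1+\eps^2\varphi_t).
\]

It remains to bound $\E S_t$. Take $\theta=1/(18a^4)$. By Lemma~\ref{lem:ball}, the event $|D_t|<\theta|\eta f_t|/2$ has $\Prob_t$-probability at most $3\theta$. On this event we use the open-loop bound $S_{t+2}\le3a^4S_t$, and on its complement we use Lemma~\ref{lem:two}. This gives
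\[
\E S_{t+2}\le\tfrac12\E S_t+c\eta^{-2}\big(1+\eps^2\varphi_t+\eps^2\varphi_{t+1}\big).
\]
Let $\bar\varphi_T=\max_{t\le T}\varphi_t$. Since $S_0=1$ and $S_1\le a^2+1$, these bounds imply $\max_{t\le T}\psi_t\le c\eta^{-2}(1+\eps^2\bar\varphi_T)$. Hence
\[
\bar\varphi_T\le\varphi_0+c\eta^{-2}(1+\eps^2\bar\varphi_T).
\]
If $c\eps^2/\eta^2\le1/2$, then $\varphi_t$ and $\psi_t$ are bounded. The last three states equal the previous input plus noise, so $\E\|\vx_t\|^2$ and $\E\|\vu_t\|^2$ are bounded too.
\end{proof}

\section{Conclusion and Discussion}
Under bilinear observations, the loss from using the separation principle can be infinite even when the bilinear term is arbitrarily weak and the observation matrix is always invertible. Under Assumption~\ref{as}, a zero margin requires a resonance between the regulator and the open-loop dynamics. Without a resonance, the LQG controller is stable for weak coupling and its cost is continuous at $\eps=0$. In our family of examples, the margin is of the order of the detuning.

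The eigenvalues in the example are very large, and we have not tried to optimize them. For small $\eps$ the instability is also slow to appear. Up to the first time that $\eps\|\vu_t\|>1$, the covariances are bounded by~\eqref{eq:s} and~\eqref{eq:one}, so the estimates are driven by Gaussian increments of bounded variance. If $\xh_0=0$, a union bound shows that this time occurs before $T$ with probability at most $cTe^{-1/(c\eps^2)}$, for a numerical constant $c$. Simulation is therefore a poor test for this kind of failure.

Several questions remain open. We do not know the smallest dimension in which the margin can vanish, or whether it can vanish with a single input. We also do not know which resonant problems have zero margin for some choice of $\vC_1,\dots,\vC_p$. Finally, it would be useful to know whether belief-space planning~\cite{Cao} removes the instability.

\end{document}
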